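# Two asynchronous leapfrog steps are one Strang splitting step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reversible integrators allow neural ODEs to be trained without storing the forward trajectory. Maslovskaya, Ober-Blöbaum, Offen, Singh and Wembe construct such integrators of every even order from the theorem that two steps of the asynchronous leapfrog method are second order accurate in both position and velocity. Their proof compares Taylor expansions obtained by computer algebra. We give a short proof by hand: the two steps are exactly a Strang splitting for a differential equation that the position and velocity satisfy. No second derivative of the vector field has to be computed. The argument gives the local error and the global error for variable time-steps, and it also applies to the reversible Heun method.

## 1. Introduction

Training a neural ODE [3] by backpropagation requires the states visited by the numerical integrator. If each step has an explicit inverse, these states can be recomputed instead of stored. Two integrators with this property are the asynchronous leapfrog method (ALF) of Mutze [9], on which MALI networks [13] are built, and the reversible Heun method [6]. Another family was introduced by McCallum and Foster [8].

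ALF advances a position $z$ together with an approximation $v$ of its velocity. The local error of one step is $O(h^3)$ in $z$, but only $O(h^2)$ in $v$ [13, Theorem 3.1]. Maslovskaya, Ober-Blöbaum, Offen, Singh and Wembe [7, Theorem 3.1] showed that the composition of two half steps, called ALF2, has order two in both variables. Yoshida composition [12] then produces reversible methods of any even order. The proof in [7], the only one we know, writes the two steps as a nested formula, expands it with Maple, and matches the result with the expansions of $z$ and $\dot z$. This is done at points where $v$ is the exact velocity. The iterates generally leave these points, and the passage to the global error is not detailed there.

Several earlier ideas are close to ours. Mutze factored one ALF step into two drifts and a reflection [9, (33)], and this is our starting point. Stetter [10] treated two steps of the explicit midpoint rule as a symmetric one-step method for a doubled system. For constant steps, the evaluation points of ALF obey that rule. However, $v$ is a difference quotient of these points, so a second order bound for them directly gives only first order for $v$. Andrieu and Sanz-Serna [1] proved second order convergence of the Hug integrator, which also alternates drifts and reflections, by showing that consecutive truncation errors cancel. Finally, merging two reflections with the evolution between them is the device behind the Carr–Purcell pulse sequence and its averaging theory in magnetic resonance [2, 4].

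The contribution of this paper is the observation that ALF2 is a Strang splitting [11] in the variables $(z,v)$. This reduces the theorem of [7] to a one-line identity and one differentiation. The remaining argument, that a symmetric method has even order and that local errors add up, is classical [5, II.3]. We write it out, so that the proof relies on no outside result.

## 2. Background

### 2.1. Neural ODE

For fixed network parameters, a neural ODE has the form
$$\dot z=f(z,t),\qquad t\in[0,T].\tag{2.1}$$
We fix a solution $z(t)\in\mathbb R^d$ and assume that $f$ is defined on an open set $U$ containing its graph. We write $f\in C^{2,1}$ if $f$ has locally Lipschitz second derivatives, as is the case for $f\in C^3$.

### 2.2. Reversible integrators

**Asynchronous leapfrog method.** An ALF step from time $t$ to time $t+h$ is
$$\Psi^{ALF}_h(z,v,t)=\begin{pmatrix}z+hf\big(z+\frac h2v,\;t+\frac h2\big)\\[2pt] 2f\big(z+\frac h2v,\;t+\frac h2\big)-v\end{pmatrix}.\tag{2.2}$$
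Two consecutive steps of size $h/2$ define $\Psi^{ALF2}_h$.

Replace $z$, $v$, $f$ by $(z,t)$, $(v,1)$, $(f,1)$. The last velocity component stays equal to $2\cdot1-1=1$, so ALF for the resulting autonomous equation reproduces (2.2). We therefore assume from now on, without loss of generality, that $f=f(z)$ on an open set $U\subset\mathbb R^d$.

**Strang splitting.** Let $A_s$ and $B_s$ be the flows of vector fields $X$ and $Y$. The Strang splitting for $\dot\phi=(X+Y)(\phi)$ is the method $S_h=A_{h/2}\circ B_h\circ A_{h/2}$. It is *symmetric*, meaning that $S_{-h}\circ S_h=\mathrm{id}$.

## 3. New splitting form of ALF2

We state the theorem of [7] with its smoothness assumption made explicit, and with both the local and the global meaning of order.

**Theorem 3.1.** *Let $f\in C^{2,1}$ and $\phi(t)=(z(t),\dot z(t))$. There are constants $C,h_*>0$ with the following properties.*

*(i) If $|h|\le h_*$ and $t,t+h\in[0,T]$, then*
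$$\|\Psi^{ALF2}_h(\phi(t))-\phi(t+h)\|\le C|h|^3 .$$

*(ii) Let $0=t_0<\dots<t_N=T$ be any grid whose steps $h_j=t_{j+1}-t_j$ satisfy $H=\max_j h_j\le h_*$. Then the iterates $\phi_0=\phi(0)$, $\phi_{j+1}=\Psi^{ALF2}_{h_j}(\phi_j)$ are well defined, and*
$$\max_j\|\phi_j-\phi(t_j)\|\le CH^2 .$$

The proof uses a drift and a reflection,
$$A_s(z,v)=\big(z+\tfrac s2v,\;v\big),\qquad R(z,v)=\big(z,\;2f(z)-v\big).$$
Formula (2.2) reads $\Psi^{ALF}_h=A_h\circ R\circ A_h$. Since $A_{h/2}\circ A_{h/2}=A_h$, we obtain
$$\Psi^{ALF2}_h=A_{h/2}\circ B_h\circ A_{h/2},\qquad B_s=R\circ A_s\circ R.\tag{3.1}$$
Because $R\circ R=\mathrm{id}$, the family $B_s$ is conjugate to the flow $A_s$ and is itself a flow. Thus (3.1) is a Strang splitting.

To see which equation it solves, put $u=f(z)-v/2$. Then
$$B_s(z,v)=\big(z+su,\;v+2f(z+su)-2f(z)\big).$$
Differentiating at $s=0$ gives the vector fields $X=(v/2,0)$ of $A_s$ and $Y=(u,2f'(z)u)$ of $B_s$. Their sum is
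$$F(z,v)=\big(f(z),\;f'(z)(2f(z)-v)\big).\tag{3.2}$$
For $v=f(z)$ this equals $(f(z),f'(z)f(z))=(\dot z,\ddot z)$. Hence $\phi(t)$ solves $\dot\phi=F(\phi)$.

Theorem 3.1 is therefore the statement that Strang splitting has order two, applied to this solution. Appendix A.1 gives that standard argument and completes the proof.

**Remark 3.2.** A single ALF step is also symmetric. The even order argument does not apply to it because $\Psi^{ALF}_0=R$ is not the identity. Taking two steps removes this obstruction.

The method (3.1) has order two for $\dot\phi=F(\phi)$ at every point $(z,v)$, whether or not $v=f(z)$. This is the setting of the classical composition theory. As in [7, 12], set $\Psi^{Y,2}_h=\Psi^{ALF2}_h$ and
$$\Psi^{Y,2k+2}_h=\Psi^{Y,2k}_{ah}\circ\Psi^{Y,2k}_{bh}\circ\Psi^{Y,2k}_{ah},\qquad a=\frac1{2-2^{1/(2k+1)}},\quad b=1-2a .$$

**Theorem 3.3** ([7, 12]). *Let $f$ be smooth and $k\ge1$. The method $\Psi^{Y,2k}_h$ has the explicit inverse $\Psi^{Y,2k}_{-h}$. It satisfies both estimates of Theorem 3.1, with $|h|^{2k+1}$ and $H^{2k}$ in place of $|h|^3$ and $H^2$.*

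The usual proof now applies without change and is recalled in Appendix A.2.

**Remark 3.4.** The reversible Heun method [6] is
$$\hat z_{j+1}=2z_j-\hat z_j+hf(\hat z_j),\qquad z_{j+1}=z_j+\tfrac h2\big(f(\hat z_j)+f(\hat z_{j+1})\big),$$
with $\hat z_0=z_0$. It too has the form $A_h\circ R\circ A_h$, now with
$$A_s(z,\hat z)=\big(z+\tfrac s2f(\hat z),\;\hat z\big),\qquad R(z,\hat z)=(z,\;2z-\hat z).$$
Two half steps are again given by (3.1). The corresponding vector field is
$$F(z,\hat z)=\big(\tfrac12f(\hat z)+\tfrac12f(2z-\hat z),\;f(2z-\hat z)\big),$$
and $(z(t),z(t))$ is a solution. Hence both theorems hold for this method with $\phi(t)=(z(t),z(t))$. The velocity $f(\hat z_j)$ inherits the same accuracy.

## 4. Conclusion

We have shown that ALF2 is the Strang splitting of a drift and its reflected copy. This explains the second order accuracy of the velocity, gives convergence on arbitrary grids, and justifies the higher order compositions of [7]. Both flows are explicit, and $B_s$ costs two evaluations of $f$. Any other splitting scheme for two flows therefore yields a reversible integrator as well. Whether such schemes reduce training time is a question for numerical experiments.

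## Appendix A. Error analysis of ALF2

**Example A.1.** For $\dot z=z$ and $z(0)=1$, the exact value is $\phi(h)=(e^h,e^h)$, while
$$\Psi^{ALF2}_h(1,1)=\big(1+h+\tfrac{h^2}2+\tfrac{h^3}8,\;\;1+h+\tfrac{h^2}2\big).$$
So the exponent in Theorem 3.1(i) is sharp in both variables. Nor can the assumption be weakened to $C^2$. For $f(z,t)=|t|^{5/2}$, one ALF2 step of size $h>0$ from $t=0$ returns the velocity $\frac{9\sqrt3-1}{16}h^{5/2}$ instead of $h^{5/2}$.

### A.1. Proof of Theorem 3.1

Write $S_h=\Psi^{ALF2}_h$. This map is $C^{2,1}$ jointly in $h$ and $(z,v)$. Since $A_s$ and $B_s$ are flows, (3.1) gives
$$S_0=\mathrm{id},\qquad S_{-h}\circ S_h=\mathrm{id},\qquad \partial_hS_h\big|_{h=0}=\tfrac12X+Y+\tfrac12X=F .$$
All expansions below are for small $|h|$ and are uniform on compact subsets of $U\times\mathbb R^d$.

**Local error.** By Taylor's formula,
$$S_h=\mathrm{id}+hF+h^2G+O(h^3),$$
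where $F'$ and $G$ are locally Lipschitz. Symmetry determines $G$, because
$$\mathrm{id}=S_{-h}\circ S_h=S_h-h\,F\circ S_h+h^2\,G\circ S_h+O(h^3)=\mathrm{id}+h^2(2G-F'F)+O(h^3).$$
Thus $G=\frac12F'F$. Every solution of $\dot\phi=F(\phi)$ satisfies $\ddot\phi=(F'F)(\phi)$, so $\phi(t+h)$ and $S_h(\phi(t))$ agree up to $O(h^3)$. This proves (i).

**Global error.** Choose $r>0$ such that the closed balls of radius $r$ around the points $\phi(t)$ lie in $U\times\mathbb R^d$. Their union is compact. Since $S_0=\mathrm{id}$, the Jacobian of $S_h$ has norm at most $1+L|h|$ there, for some constant $L$. Let $E_j=\|\phi_j-\phi(t_j)\|$. As long as $E_j\le r$, part (i) gives
$$E_{j+1}\le(1+Lh_j)E_j+Ch_j^3\le e^{Lh_j}E_j+Ch_jH^2 .$$
Starting from $E_0=0$, induction yields $E_j\le Ct_je^{Lt_j}H^2$. The condition $E_j\le r$ persists provided that $CTe^{LT}H^2\le r$. Decreasing $h_*$ and enlarging $C$ proves (ii). ∎

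### A.2. Proof of Theorem 3.3

A palindromic composition of symmetric methods is symmetric, which gives the inverse. For the order we follow [5, II.4]. Let $\Phi_h$ be the flow of $F$, and consider a smooth method $S_h=\Phi_h+h^qD+O(h^{q+1})$ with $q\ge2$. Each substep moves a point by $O(h)$ and has Jacobian $I+O(h)$. The leading errors therefore add:
$$S_{c_mh}\circ\dots\circ S_{c_1h}=\Phi_{(c_1+\dots+c_m)h}+(c_1^q+\dots+c_m^q)\,h^qD+O(h^{q+1}).\tag{A.1}$$

Suppose that $\Psi^{Y,2k}_h=\Phi_h+O(h^{2k+1})$, which holds for $k=1$ by Appendix A.1. Apply (A.1) with $q=2k+1$ and coefficients $(a,b,a)$. Since $2a+b=1$ and $2a^q+b^q=0$, we obtain
$$\Psi^{Y,2k+2}_h=\Phi_h+h^{2k+2}\widetilde D+O(h^{2k+3})$$
for some $\widetilde D$. Now apply (A.1) to this method with $q=2k+2$ and coefficients $(1,-1)$. The left side is the identity, so $\widetilde D=0$. This completes the induction and proves the local estimate. The global estimate follows as in Appendix A.1, with $h_j^{2k+1}$ in place of $h_j^3$. ∎
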